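# Local Superlinear Convergence of an Extrapolated Averaged Projection Algorithm for Subanalytic Multiple-Set Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We add an extrapolation step to the inexact averaged projection algorithm of Guo and Zhu for the nonconvex multiple-set split feasibility problem. The sets are only assumed to be closed and subanalytic, for example semi-algebraic. No prox-regularity, transversality or linear error bound is required. From every starting point sufficiently close to the solution set, the new algorithm generates a sequence of finite length that converges to a solution. For some $\kappa>1$ and all large $k$, the error after $k$ projections onto each set is at most $\exp(-\kappa^k)$, provided that the projections are computed to a prescribed, increasing accuracy. We also show that, on subanalytic sets, no deterministic method that projects only points of a fixed ball can guarantee better than doubly exponential convergence.

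**Keywords** multiple-set split feasibility problem; averaged projections; extrapolation; subanalytic sets; superlinear convergence

**MR(2010) Subject Classification** 90C26; 65K10; 65B05; 32B20

## 1. Introduction

The split feasibility problem, which goes back to Censor and Elfving [1], asks for a point $x^*$ with

$$x^*\in C,\quad Ax^*\in Q. \tag{1.1}$$

Its multiple-set version (MSFP) [2] asks for a point $x^*$ with

$$x^*\in\bigcap_{i=1}^t C_i,\quad Ax^*\in\bigcap_{j=1}^r Q_j. \tag{1.2}$$

Here $C_i\subset\mathbb R^n$ and $Q_j\subset\mathbb R^m$ are nonempty closed sets, $t,r\ge1$, and $A\in\mathbb R^{m\times n}$. We write SOL(MSFP) for the solution set. A *sweep* consists of one projection onto each of the $t+r$ sets.

Extending work of Attouch, Bolte and Svaiter [3], Guo and Zhu [4, Theorem 3.3] studied an inexact averaged projection algorithm for semi-algebraic prox-regular sets. They proved that, from a point close to SOL(MSFP), its iterates have finite length and converge to a solution. Other algorithms for nonconvex split feasibility were analyzed in [5, 6]. Noll [7] proved that bounded averaged projection sequences for subanalytic sets converge at a rate $O(k^{-\rho})$ for some $\rho>0$.

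The exponent $\rho$ can be arbitrarily small. Take $A=I$ and the two curves $v=\pm u^q$ in the plane, with $q\ge2$. Started at $(u_0,0)$ with $u_0>0$ small, the error-free iteration with step size $\beta$ stays on the horizontal axis and satisfies $u_{k+1}=u_k-(2q\beta+o(1))u_k^{2q-1}$. Hence $u_k$ has the exact order $k^{-1/(2q-2)}$.

Faster rates are known when degeneracy is excluded or limited. Averaged projections converge linearly at a strongly regular intersection [8]. Superlinear methods exist under transversality [9] and for sharp semismooth problems [10]. Gradient descent with adaptive steps converges nearly linearly for smooth functions with fourth-order growth [11]. To our knowledge, no projection method has been shown to converge locally even linearly on all semi-algebraic instances of (1.2).

In this paper we supplement the algorithm of [4] with an extrapolation step, which uses sweeps and $n\times n$ linear systems. For arbitrary closed subanalytic sets and all starting points near SOL(MSFP), the resulting method converges with finite length to a solution. It reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ sweeps. The result is asymptotic: the constants depend on the problem and on the run, and the projections must become accurate as the iterates converge.

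The main idea is to follow a regularization path, and several ingredients are classical. Extrapolation along such paths appears in Fiacco and McCormick [12]. Interpolation in a fractional power of the path parameter is the power series method of Morgan, Sommese and Wampler [13] for singular analytic equations. A similar reparametrization of the semidefinite central path is studied in [14]. Generic perturbations are used to obtain nondegeneracy in [15, 16]. In our setting no analytic equations are available, and the projections may be multivalued and discontinuous arbitrarily near the solution. We show that a small generic translation of the sets makes the projections smooth in a tube of polynomial width around the path. We then design a cycle of bounded cost that stays in this tube while squaring the path parameter.

Section 2 collects the facts we need about subanalytic sets. Section 3 presents the algorithm and the convergence theorem. Section 4 gives the lower bound.

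## 2. Preliminaries

For a nonempty closed set $S$, let $d_S(y)$ be the distance from $y$ to $S$, and let $P_S(y)$ be the set of nearest points. The open ball with center $c$ and radius $\rho$ is $B(c,\rho)$. The limiting subdifferential is denoted by $\partial$.

**Definition 2.1** *A set is semianalytic if, near each point of the ambient space, it is a finite union of sets given by finitely many real-analytic equations and inequalities. It is subanalytic if, near each point, it is the linear projection of a bounded semianalytic set.*

Semi-algebraic sets are subanalytic. We use the word *definable* for the globally subanalytic sets and for maps with such graphs. These form an o-minimal structure containing all semi-algebraic sets and all compact subanalytic sets. In particular, a set described by a first-order formula in definable data is definable.

**Lemma 2.2** (see [17, 18]) *The following statements hold.*

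*(i) Definable sets and maps admit finite $C^2$ cell decompositions. In particular, a definable map on a subset of $\mathbb R^D$ with complement of dimension less than $D$ is $C^2$ outside a closed definable set of dimension less than $D$. A discrete definable set is finite.*

*(ii) Definable maps do not increase dimension, and injective ones preserve it. If all fibers of a definable family over a $j$-dimensional base have dimension $i$, then the total space has dimension $i+j$. A definable subset of $\mathbb R^D$ has dimension less than $D$ if and only if it is Lebesgue null, and it is then nowhere dense.*

*(iii) A definable function of $\mu\in(0,\mu_0)$ has a convergent expansion $\sum_{i\ge i_0}c_i\mu^{i/q}$ for small $\mu$, with integers $i_0$ and $q\ge1$. If the function is positive, it lies between $\mu^N$ and $\mu^{-N}$ for some $N$ and all small $\mu$.*

**Lemma 2.3** ([19, Theorem 3.1]) *Let $\Phi$ be a subanalytic extended-real-valued function that has closed domain and is continuous on it. Suppose that $0\in\partial\Phi(\bar w)$. Then there are $\theta\in(0,1)$ and $c>0$ such that $|\Phi(w)-\Phi(\bar w)|^\theta\le c\|g\|$ for all $w$ near $\bar w$ and all $g\in\partial\Phi(w)$.*

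The next lemma says that the irregular part of the graph of a projection is thin.

**Lemma 2.4** *Let $S\subset\mathbb R^D$ be nonempty, closed and definable. There is an open definable set $\Omega$ on which $P_S$ is single-valued and $C^2$, such that*

$$\Gamma:=\{(y,p):y\notin\Omega,\ p\in P_S(y)\}$$

*has dimension less than $D$.*

**Proof** If $p\in P_S(y)$ and $0<\lambda<1$, then $P_S(p+\lambda(y-p))=\{p\}$. Let $\Gamma_1$ be the set of pairs $(y,p)$ such that $p\in P_S(y)$ and $P_S(y)$ is not a singleton. For such pairs $y\ne p$.

The map $(\lambda,y,p)\mapsto w=p+\lambda(y-p)$ is injective on $(0,1)\times\Gamma_1$. Indeed, $w$ determines $p$ as its unique nearest point. By the first sentence of the proof, the ray from $p$ through $w$ contains at most one $y$ with $(y,p)\in\Gamma_1$. So $w$ also determines $y$ and $\lambda$. It follows that $\dim\Gamma_1\le D-1$.

Thus $P_S$ is single-valued outside a set of dimension less than $D$. By Lemma 2.2(i), it is single-valued and $C^2$ outside a closed definable set $\Sigma$ with $\dim\Sigma<D$. Put $\Omega=\mathbb R^D\setminus\Sigma$. The set $\Gamma\setminus\Gamma_1$ projects injectively into $\Sigma$, so $\dim\Gamma<D$. □

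## 3. Extrapolated inexact averaged projection algorithm for MSFP (1.2)

Put $D=tn+rm$ and

$$S:=C_1\times\cdots\times C_t\times Q_1\times\cdots\times Q_r\subset\mathbb R^D,\qquad Bx:=(x,\dots,x,Ax,\dots,Ax).$$

Then $L:=\|B\|^2=t+r\|A\|^2\ge1$, and SOL(MSFP) is the zero set of $f(x):=\frac12d_S^2(Bx)$. A sweep computes one element of $P_S(y)$.

Given $a\in\mathbb R^n$ and $b\in\mathbb R^D$, define

$$\begin{aligned}F_\mu(x)&:=\tfrac12d_S^2(Bx+\mu b)+\tfrac\mu2\|x-a\|^2,\\ G_\mu(x)&:=\{B^T(y-p)+\mu(x-a):\ y=Bx+\mu b,\ p\in P_S(y)\}.\end{aligned}$$

Thus we translate the sets by $-\mu b$ and include the singleton $\{a\}$ with weight $\mu$. Keeping $p$ fixed in the distance term gives, for $\mu\ge0$, all $x,x'$ and all $v\in G_\mu(x)$,

$$F_\mu(x')\le F_\mu(x)+\langle v,x'-x\rangle+\tfrac{L+\mu}2\|x'-x\|^2. \tag{3.1}$$

The inexact averaged projection algorithm of [4] is

$$z^{k+1}=z^k-\beta v^k+\epsilon^k,\qquad v^k\in G_0(z^k), \tag{3.2}$$

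where $\beta,M>0$, $(1-\alpha)/\beta>L/2$, and

$$\langle\epsilon^k,z^{k+1}-z^k\rangle\le\alpha\|z^{k+1}-z^k\|^2,\qquad\|\epsilon^k\|\le M\|z^{k+1}-z^k\|. \tag{3.3}$$

We need two lemmas before stating the new algorithm. The first is a routine version of the arguments in [3, 4, 7], included for completeness.

**Lemma 3.1** *Let $S$ be closed and subanalytic, and let $x^*\in$ SOL(MSFP). If $z^0$ is sufficiently close to $x^*$, then every sequence satisfying (3.2) and (3.3) is bounded, and $f(z^k)\to0$.*

**Proof** Let $\Phi(x,p)=\frac12\|Bx-p\|^2$ for $p\in S$, and $\Phi(x,p)=+\infty$ otherwise. If $p\in P_S(Bx)$, then $\Phi(x,p)=f(x)$ and $(B^T(Bx-p),0)\in\partial\Phi(x,p)$. Also $\|p-Bx^*\|\le2\|B(x-x^*)\|$. Lemma 2.3 therefore gives $\delta,c>0$ and $\theta\in(0,1)$ such that

$$f(x)^\theta\le c\|v\|\qquad\text{for }x\in B(x^*,\delta),\ v\in G_0(x).$$

Write $f_k=f(z^k)$ and $\Delta_k=\|z^{k+1}-z^k\|$. By (3.1)–(3.3),

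$$f_{k+1}\le f_k-\Big(\frac{1-\alpha}\beta-\frac L2\Big)\Delta_k^2,\qquad\|v^k\|\le\frac{1+M}\beta\Delta_k.$$

Suppose that $z^k\in B(x^*,\delta)$. Concavity of $u\mapsto u^{1-\theta}$ yields $\Delta_k\le c'(f_k^{1-\theta}-f_{k+1}^{1-\theta})$ for a constant $c'$. This also holds when $f_k=0$, because then $\Delta_k=0$.

If $\|z^0-x^*\|+c'f_0^{1-\theta}<\delta$, induction shows that the sequence stays in $B(x^*,\delta)$ and that $\sum\Delta_k<\infty$. Hence $v^k\to0$, and so $f_k\to0$. □

The second lemma describes the zeros of $G_\mu$ for small $\mu$.

**Lemma 3.2** *Let $S\subset\mathbb R^D$ be any nonempty compact subanalytic set, and fix $a\in\mathbb R^n$. There is a nowhere dense null set $E\subset\mathbb R^D$ with the following property. For every $b\notin E$ and every closed ball $K\subset\mathbb R^n$, there are $\mu_0\in(0,\frac12)$, integers $q,N\ge1$, and a finite family $\Xi$ of curves $\xi:(0,\mu_0)\to\mathbb R^n$ such that, for $0<\mu<\mu_0$:*

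*(i) Each $\xi\in\Xi$ has the form $\xi(\mu)=\psi_\xi(\mu^{1/q})$, where $\psi_\xi$ is holomorphic near $0$.*

*(ii) On the closed ball of radius $\mu^N$ about $(\mu,\xi(\mu))$, the map $(\nu,x)\mapsto G_\nu(x)$ is single-valued and $C^2$, and its second derivative has norm at most $\mu^{-N}$. Moreover,*

$$G_\mu(\xi(\mu))=0,\qquad\big\|[\partial_xG_\mu(\xi(\mu))]^{-1}\big\|\le\mu^{-N}.$$

*(iii) If $x\in K$, $v\in G_\mu(x)$ and $\|v\|\le\mu^N$, then $\|x-\xi(\mu)\|\le\mu^{-N}\|v\|$ for some $\xi\in\Xi$.*

**Proof** Take $\Omega$ and $\Gamma$ from Lemma 2.4. For $\mu\in(0,1)$, set

$$T_\mu(y,p):=\mu^{-1}(y-Ba)+\mu^{-2}BB^T(y-p).$$

Let $Z_\mu$ be the union of $T_\mu(\Gamma)$ and the set of critical values of $y\mapsto T_\mu(y,P_S(y))$ on $\Omega$. Lemma 2.4 and Sard's theorem give $\dim Z_\mu<D$. Hence the definable set $\{(b,\mu):b\in Z_\mu\}$ has dimension at most $D$.

Let $E$ be the set of those $b$ that belong to $Z_\mu$ for infinitely many $\mu$, or equivalently for all $\mu$ in some interval. It is definable, and $\dim E<D$ by Lemma 2.2(ii). Fix $b\notin E$. Then $b\notin Z_\mu$ for all small $\mu$.

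For such $\mu$, suppose that $0\in G_\mu(x)$, with corresponding $y=Bx+\mu b$ and $p\in P_S(y)$. Then $x=a-\mu^{-1}B^T(y-p)$, and therefore $b=T_\mu(y,p)$. It follows that $y\in\Omega$ and that $I+\mu^{-1}BB^TW$ is invertible, where $W=I-P_S'(y)$. Since

$$\det(I+\mu^{-1}BB^TW)=\det(I+\mu^{-1}B^TWB),$$

the matrix $\partial_xG_\mu(x)=B^TWB+\mu I$ is invertible as well.

The zeros of $G_\mu$ are thus isolated, and hence finite in number. By cell decomposition, for small $\mu$ they are given by finitely many definable curves. By Lemma 2.2(iii), each curve either has a finite limit as $\mu\downarrow0$ or tends to infinity in norm. Let $\Xi$ consist of the curves with a finite limit. They satisfy (i), and the other curves avoid $K$ for small $\mu$.

The map $(\nu,x)\mapsto G_\nu(x)$ is $C^2$ on the open set $O=\{(\nu,x):Bx+\nu b\in\Omega\}$. For $\xi\in\Xi$, consider the following definable functions of $\mu$:

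- the radius $\varrho(\mu)=\min\{1,\frac12d_{O^c}(\mu,\xi(\mu))\}$, which is positive;
- the maximum norm of the second derivative on the closed ball of radius $\varrho(\mu)$ about $(\mu,\xi(\mu))$;
- the norm of $[\partial_xG_\mu(\xi(\mu))]^{-1}$.

Applying Lemma 2.2(iii) to them gives (ii) with some exponent $N_1$, and hence with every larger exponent.

If $\|x-\xi(\mu)\|\le\mu^{2N_1}$, Taylor's formula gives

$$\|G_\mu(x)\|\ge\tfrac12\mu^{N_1}\|x-\xi(\mu)\|. \tag{3.4}$$

Now consider the pairs $(x,v)$ with $x\in K$, $v\in G_\mu(x)$ and $\|x-\xi(\mu)\|\ge\mu^{2N_1}$ for every $\xi\in\Xi$. They form a compact set on which $v\neq0$. The minimum of $\|v\|$ over this set, taken to be $1$ if the set is empty, is a positive definable function of $\mu$. It therefore exceeds $\mu^N$ for some $N>N_1$ and all small $\mu$. Together with (3.4), this proves (iii). □

We can now state the algorithm. It does not use $q$, $N$ or any other information about the sets.

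**Extrapolated Inexact Averaged Projection Algorithm.** Given $x^0$, set $z^0=a=x^0$. The algorithm runs in rounds. Each round has a label $(\ell,b)$, where $\ell\ge2$ is an integer and $b\in\mathbb R^D$ satisfies $\|b\|\le1$. The labels follow one of two schedules:

(S1) any enumeration of all labels for which $b$ has rational coordinates;

(S2) $(2,b),(3,b),(4,b),\dots$, with $b$ fixed.

A round starts with $s=1/64$. Throughout the round we write

$$d=5\ell^2,\qquad\mu=s^\ell,\qquad h=s^{\ell^2}$$

for the current value of $s$. The steps of (3.2) may have any errors satisfying (3.3). Every other sweep may return any point $\tilde P(y)$ within distance $h^{2d}/L$ of $P_S(y)$. Let $\tilde G_\nu(x)$ be the vector obtained by using $\tilde P$ in the definition of $G_\nu(x)$. It lies within $h^{2d}$ of an element of $G_\nu(x)$.

*Step 1.* Continue the iteration (3.2) until $\|Bz^k-\tilde P(Bz^k)\|\le\mu$.

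*Step 2.* Starting from $y=z^k$, repeat $y\leftarrow y-\tilde G_\mu(y)/(L+1)$ until $\|\tilde G_\mu(y)\|\le h^2$.

*Step 3.* Form the matrix $J$ with columns $h^{-1}\big(\tilde G_\mu(y+he_j)-\tilde G_\mu(y)\big)$, $j=1,\dots,n$, where $e_j$ are the coordinate vectors. For $i=0,\dots,d-1$, put $\sigma_i=s+ih$. Starting from $u=y$, perform $3d$ steps of

$$u\leftarrow u-J^{-1}\tilde G_{\sigma_i^\ell}(u), \tag{3.5}$$

and call the result $u_i$. Then set

$$y^+:=\sum_{i=0}^{d-1}\lambda_iu_i,\qquad\lambda_i:=\prod_{j\ne i}\frac{s^2-\sigma_j}{\sigma_i-\sigma_j}. \tag{3.6}$$

End the round immediately if $J$ is singular, or if some $u$ or $y^+$ is farther than $s$ from $y$.

*Step 4.* If $\|By^+-\tilde P(By^+)\|\le s^2$, replace $(y,s)$ by $(y^+,s^2)$ and return to Step 3. Otherwise end the round.

Let $x^0,x^1,x^2,\dots$ list, in order, all points $x\in\mathbb R^n$ for which a sweep at some $Bx+\nu b$ is made. Thus $k$ counts every sweep, including those of unsuccessful rounds.

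**Remark 3.3** Step 1 is the algorithm of [4], and Step 2 is an averaged projection iteration for $F_\mu$. Steps 3 and 4 form a *cycle*, which costs at most $n+2+3d^2$ sweeps. The sweep tolerance is a fixed power of $s$ within each round. The numerical constants were chosen to keep the proof short, and we make no claim about practical efficiency.

Our main result is the following.

**Theorem 3.4** *Let $C_i\subset\mathbb R^n$, $i=1,\dots,t$, and $Q_j\subset\mathbb R^m$, $j=1,\dots,r$, be closed subanalytic sets such that SOL(MSFP) is nonempty. Let $x^0$ be sufficiently close to a point of SOL(MSFP). Use either schedule (S1), or schedule (S2) with $b$ outside a null set that depends only on the problem and $x^0$. Then every sequence $\{x^k\}$ generated by the algorithm has finite length and converges to a point $\bar x\in$ SOL(MSFP). Moreover, there is $\kappa>1$ such that*

$$\|x^k-\bar x\|\le\exp(-\kappa^k)\qquad\text{for all sufficiently large }k. \tag{3.7}$$

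*The same conclusions hold for an arbitrary $x^0$ whenever $\{z^k\}$ is bounded and $f(z^k)\to0$.*

**Proof** By Lemma 3.1, it suffices to prove the last assertion. We divide the proof into four parts.

*Part 1. Steps 1 and 2 terminate, and all points stay bounded.*

Step 1 terminates because $d_S(Bz^k)\to0$ and $h^{2d}<\mu$. At its end, $d_S(Bz^k)\le2\mu$. With $\rho_0^2:=9+\sup_k\|z^k-a\|^2$, this gives $F_\mu(z^k)\le\mu\rho_0^2/2$.

In Step 2, as long as $\|\tilde G_\mu(y)\|>h^2$, the evaluation error is at most $\|\tilde G_\mu(y)\|/4$. By (3.1), each iteration then decreases $F_\mu$ by at least $h^4/(4(L+1))$. So Step 2 terminates, and all its iterates satisfy

$$\|y-a\|\le\rho_0,\qquad d_S(By+\mu b)\le\rho_0\sqrt\mu. \tag{3.8}$$

The distance test in Step 3 now keeps every $x^k$ in $B(a,\rho_0+1)$.

Choose an integer $R$ so large that intersecting $S$ with the closed ball of radius $R$ about the origin does not change $P_S(Bx+\nu b)$ for $x\in B(a,\rho_0+1)$, $|\nu|\le1$ and $\|b\|\le1$. We may replace $S$ by this compact set and apply Lemma 3.2, with $K$ the closed ball of radius $\rho_0$ about $a$.

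Since $E$ is nowhere dense, schedule (S1) contains some $b\notin E$, paired with every $\ell\ge2$. For schedule (S2), we exclude the union of the null sets $E$ over all integers $R$. In both cases, fix such a vector $b$, with the associated $\mu_0,q,N,\Xi$.

*Part 2. A round that never ends gives the conclusion.*

Such a round performs infinitely many cycles. Let $y_j$ and $s_j=64^{-2^j}$ be the values at the start of cycle $j\ge0$. The tests give $\|y_{j+1}-y_j\|\le s_j$ and $d_S(By_{j+1})\le2s_j^2$. Thus $y_j$ converges to some $\bar x\in$ SOL(MSFP), with $\|y_j-\bar x\|\le2s_j$.

Every point $x^k$ of cycle $j$ is within $3s_j$ of $\bar x$. Each cycle takes at most $w=n+2+3d^2$ sweeps. Hence (3.7) holds for every $\kappa\in(1,2^{1/w})$, and (3.7) implies finite length.

It remains to show that the round $(\ell,b)$ never ends when $\ell$ is a sufficiently large multiple of $q$. Then either an earlier round never ends, or this round is reached, and Part 2 applies in both cases.

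*Part 3. The start of the round $(\ell,b)$.*

For $0<s\le1/64$ we have $\mu\le64^{-\ell}$ and $h=\mu^\ell$. So we can take $\ell$ large enough that, for all such $s$,

$$(2s)^\ell<\mu_0,\qquad2dh\le s,\qquad16\sqrt n\,dL\,\mu^{-2N}\sqrt h\le1. \tag{3.9}$$

For $\xi\in\Xi$, put $X(\zeta):=\psi_\xi(\zeta^{\ell/q})$ and $x_\xi:=\psi_\xi(0)$. Since $\ell/q$ is a large integer, $X$ is holomorphic near the disc $|\zeta|\le\frac12$, and we may assume that

$$\|X(\zeta)-x_\xi\|\le|\zeta|^2/L\qquad\text{for }|\zeta|\le\tfrac12. \tag{3.10}$$

By Cauchy's estimate, $X$ is $1$-Lipschitz on $[0,\frac14]$. So is $\sigma\mapsto\sigma^\ell$. For $0<\sigma\le1/32$, the point $X(\sigma)=\xi(\sigma^\ell)$ is a zero of $G_{\sigma^\ell}$.

At the end of Step 2, we have $y\in K$, and some $v\in G_\mu(y)$ satisfies $\|v\|\le2h^2\le\mu^N$. Lemma 3.2(iii) and (3.9) give a curve $\xi\in\Xi$ such that

$$\|y-X(s)\|\le h. \tag{3.11}$$

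By (3.8),

$$d_S(Bx_\xi)\le\rho_0\sqrt\mu+\mu+\|B\|\big(h+\|\xi(\mu)-x_\xi\|\big).$$

The right side tends to zero as $\ell\to\infty$, uniformly in $\xi$. There are only finitely many points $x_\xi$. Hence, for large $\ell$, the selected curve satisfies $Bx_\xi\in S$.

*Part 4. If (3.11) holds at the start of a cycle, then the cycle passes all tests and (3.11) holds at the start of the next cycle.*

Let $\mathcal B\subset\mathbb R^{1+n}$ be the closed ball of radius $3dh$ about $(\mu,X(s))$. By (3.9), $3dh\le\mu^N$, so Lemma 3.2(ii) applies on $\mathcal B$. With $J_*:=\partial_xG_\mu(X(s))$, we obtain

$$\|\partial_xG_\nu(x)-J_*\|\le3dh\mu^{-N}\qquad\text{for }(\nu,x)\in\mathcal B.$$

The segments from $(\mu,y)$ to $(\mu,y+he_j)$ lie in $\mathcal B$. Including the evaluation errors, we get

$$\|J-J_*\|\le\sqrt n\,\big(3dh\mu^{-N}+2h^{2d-1}\big)\le5\sqrt n\,dh\mu^{-N}.$$

By (3.9), $J$ is invertible, $\|J^{-1}\|\le2\mu^{-N}$, and

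$$\|I-J^{-1}\partial_xG_\nu(x)\|\le16\sqrt n\,dh\mu^{-2N}\le\sqrt h\qquad\text{on }\mathcal B. \tag{3.12}$$

Fix $i$. We have $\|y-X(\sigma_i)\|\le h+ih\le dh$. If $\|u-X(\sigma_i)\|\le dh$, then both $(\sigma_i^\ell,u)$ and $(\sigma_i^\ell,X(\sigma_i))$ lie in $\mathcal B$. By (3.12), one step of (3.5) then produces a point $u'$ with

$$\|u'-X(\sigma_i)\|\le\sqrt h\,\|u-X(\sigma_i)\|+h^{2d-1}.$$

By induction, all iterates stay within $dh$ of $X(\sigma_i)$, and hence within $2dh\le s$ of $y$. Since $d\ge20$, after $3d$ steps we have

$$\|u_i-X(\sigma_i)\|\le h^{3d/2}+2h^{2d-1}\le h^{d+3}. \tag{3.13}$$

Next we estimate the extrapolation error. The nodes lie in $[s,2s]$ and are at least $h$ apart, so

$$\sum_i|\lambda_i|\le d\,(2s/h)^{d-1}\le h^{-d}. \tag{3.14}$$

Hermite's formula for the interpolation remainder, applied to $X-x_\xi$, gives

$$X(s^2)-\sum_i\lambda_iX(\sigma_i)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1/2}\ \prod_{j=0}^{d-1}\frac{s^2-\sigma_j}{\zeta-\sigma_j}\cdot\frac{X(\zeta)-x_\xi}{\zeta-s^2}\,\mathrm d\zeta.$$

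Each factor of the product has modulus at most $8s\le\sqrt s$. By (3.10), the right side has norm at most $s^{d/2}=h^{5/2}$. Combining this with (3.13) and (3.14), we obtain

$$\|y^+-X(s^2)\|\le h^{5/2}+h^3\le h^2=(s^2)^{\ell^2}.$$

This is (3.11) for the next cycle.

Finally, (3.10), (3.11) and $h\le s^4$ give

$$\|y^+-y\|\le h^2+s^4+s^2+h\le s.$$

Since $Bx_\xi\in S$ and $\|B\|\le L\le1/h$, we also have

$$\|By^+-\tilde P(By^+)\|\le\|B\|\,\|y^+-x_\xi\|+h^{2d}\le Lh^2+s^4+h^{2d}\le s^2.$$

All tests are passed. By induction the round never ends, and the theorem follows. □

## 4. A lower bound

We show that the form of (3.7) cannot be improved for deterministic methods with bounded queries, even at a transversal intersection. The proof adapts the classical adversary argument for root finding; compare Brent, Winograd and Wolfe [20]. Take $n=m=2$, $t=r=1$, $A=I$ and $Q=\mathbb R\times\{0\}$.

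**Theorem 4.1** *Let $\rho\ge1$. Consider a deterministic method that generates points $w^0,w^1,\ldots\in B(0,\rho)$, where $w^k$ depends on $C$ only through $P_C(w^0),\dots,P_C(w^{k-1})$. Then there are a compact real-analytic arc $C$ and a constant $c>0$ such that $P_C$ is single-valued on $B(0,\rho)$, the arc meets $Q$ transversally at a single point $\bar x$, and*

$$\|w^k-\bar x\|\ge\exp(-c\,5^k)\qquad\text{for all }k.$$

*The point $\bar x$ can be taken arbitrarily close to the origin.*

**Proof** Call a real-analytic function $\varphi$ on $[-3\rho,3\rho]$ admissible if $\varphi'(0)=0$ and $|\varphi|,|\varphi'|,|\varphi''|\le1/(50\rho)$. The arc

$$C_\varphi:=\{(v+\varphi(v),v):|v|\le3\rho\}$$

meets $Q$ only at $(\varphi(0),0)$, and transversally.

For $w\in B(0,\rho)$, let $g(v)=\frac12\|(v+\varphi(v),v)-w\|^2$. Then $1\le g''\le3$ and $g'(0)=\varphi(0)-w_1-w_2$. So the nearest point is unique, and its parameter $v$ satisfies

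$$\tfrac13|\varphi(0)-w_1-w_2|\le|v|\le2\rho. \tag{4.1}$$

This parameter is characterized by $g'(v)=0$. Hence every admissible function with the same value and derivative at $v$ gives the same projection of $w$.

Fix $0<\eta\le1/(500\rho)$ and put $\varphi_0=0$. Suppose that $\varphi_k$ and $v_0,\dots,v_{k-1}$ have been constructed, and let $w^k$ be the next point of the method. Define

$$\omega_k(v)=\prod_{i<k}(v-v_i)^2,\qquad\pi_k(v)=\frac{\eta\,\omega_k(v)\big(\omega_k(0)-\omega_k'(0)v\big)}{10^k(6\rho)^{4k}},\qquad\delta_k=\pi_k(0).$$

Then $\pi_k'(0)=0$, and $|\pi_k|\le2\eta10^{-k}$ on the complex disc $|v|\le4\rho$. By Cauchy's estimates, every finite or infinite sum $\sum\gamma_k\pi_k$ with $\gamma_k\in\{0,1,2\}$ is admissible.

Choose $\gamma_k\in\{0,1,2\}$ so that $\varphi_k(0)+\gamma_k\delta_k$ is at distance at least $\delta_k/2$ from both $w_1^k$ and $w_1^k+w_2^k$. This is possible because each of these two numbers excludes at most one choice. Put $\varphi_{k+1}=\varphi_k+\gamma_k\pi_k$, and let $v_k$ be the parameter of the projection of $w^k$ onto $C_{\varphi_{k+1}}$.

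By (4.1), $\delta_k/6\le|v_k|\le2\rho$. Since $\delta_{k+1}=\delta_kv_k^4/(10(6\rho)^4)$, it follows that

$$0<\frac{\delta_k^5}{10(36\rho)^4}\le\delta_{k+1}\le\frac{\delta_k}{810}. \tag{4.2}$$

Let $\varphi=\lim\varphi_k$ and $C=C_\varphi$. Each $\pi_j$ with $j>k$ has a double zero at $v_k$. The method applied to $C$ therefore generates exactly the points $w^k$. With $\bar x=(\varphi(0),0)$, we have $\|\bar x\|\le3\eta$ and

$$\|w^k-\bar x\|\ge\frac{\delta_k}2-2\sum_{j>k}\delta_j\ge\frac{\delta_k}4.$$

The lower bound in (4.2) gives $\delta_k/4\ge\exp(-c\,5^k)$ for some $c>0$. □

If a method also reports an approximate solution in $B(0,\rho)$ after each sweep, that point can be counted as one more query. This only replaces $5$ by $25$.

## References

[1] Y. CENSOR, T. ELFVING. *A multiprojection algorithm using Bregman projections in a product space.* Numer. Algorithms, 1994, **8**: 221–239.

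[2] Y. CENSOR, T. ELFVING, N. KOPF, et al. *The multiple-sets split feasibility problem and its applications for inverse problems.* Inverse Problems, 2005, **21**: 2071–2084.

[3] H. ATTOUCH, J. BOLTE, B. F. SVAITER. *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods.* Math. Program., 2013, **137**: 91–129.

[4] Ke GUO, Chunrong ZHU. *Inexact averaged projection algorithm for nonconvex multiple-set split feasibility problems.* J. Math. Res. Appl., 2020, **40**(5): 534–542.

[5] Chen CHEN, T. K. PONG, Lulin TAN, et al. *A difference-of-convex approach for split feasibility with applications to matrix factorizations and outlier detection.* J. Global Optim., 2020, **78**: 107–136.

[6] A. GIBALI, S. SABACH, S. VOLDMAN. *Non-convex split feasibility problems: models, algorithms and theory.* Open J. Math. Optim., 2020, **1**: article 1.

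[7] D. NOLL. *Alternating projections with applications to Gerchberg-Saxton error reduction.* arXiv:2104.02161, 2021.

[8] A. S. LEWIS, D. R. LUKE, J. MALICK. *Local linear convergence for alternating and averaged nonconvex projections.* Found. Comput. Math., 2009, **9**: 485–513.

[9] É. SCHOST, P.-J. SPAENLEHAUER. *A quadratically convergent algorithm for structured low-rank approximation.* Found. Comput. Math., 2016, **16**: 457–492.

[10] V. CHARISOPOULOS, D. DAVIS. *A superlinearly convergent subgradient method for sharp semismooth problems.* Math. Oper. Res., 2024, **49**(3).

[11] D. DAVIS, D. DRUSVYATSKIY, Liwei JIANG. *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth.* arXiv:2409.19791, 2024.

[12] A. V. FIACCO, G. P. MCCORMICK. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* Wiley, New York, 1968.

[13] A. P. MORGAN, A. J. SOMMESE, C. W. WAMPLER. *A power series method for computing singular solutions to nonlinear analytic systems.* Numer. Math., 1992, **63**: 391–409.

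[14] S. BASU, A. MOHAMMAD-NEZHAD. *On the complexity of analyticity in semi-definite optimization.* Adv. in Appl. Math., 2024, **156**.

[15] S.-N. CHOW, J. MALLET-PARET, J. A. YORKE. *Finding zeroes of maps: homotopy methods that are constructive with probability one.* Math. Comp., 1978, **32**: 887–899.

[16] D. DRUSVYATSKIY, A. D. IOFFE, A. S. LEWIS. *Generic minimizing behavior in semialgebraic optimization.* SIAM J. Optim., 2016, **26**: 513–534.

[17] L. VAN DEN DRIES, C. MILLER. *Geometric categories and o-minimal structures.* Duke Math. J., 1996, **84**: 497–540.

[18] G. VALETTE. *On subanalytic geometry.* arXiv:2507.23622, 2025.

[19] J. BOLTE, A. DANIILIDIS, A. LEWIS. *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems.* SIAM J. Optim., 2007, **17**(4): 1205–1223.

[20] R. P. BRENT, S. WINOGRAD, P. WOLFE. *Optimal iterative processes for root-finding.* Numer. Math., 1973, **20**: 327–341.
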